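\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{scheme}{Sampling Scheme}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\bm{E}}
\newcommand{\p}{\bm{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sl}{\mathbb{S}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}

\title{Ancestral Inference for Branching Processes\\ in a Shared Unknown Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $J$ replicates of a branching process that evolve in one common environment. Only generation $n$ is observed, and only up to an unknown scale factor. No model is assumed for the environment, so the mean of the data says nothing about the number of ancestors. For $1+$Bernoulli and $1+$Poisson offspring distributions with unbounded mean growth, we show that the shape of the limiting distribution determines the ancestor distribution and the entire environment sequence, up to a shift of the time origin. This holds for ancestor distributions with entire generating functions, and for all ancestor distributions when the offspring means exceed a sharp threshold. We then prove that the inversion is Lipschitz under two conditions. The environment must stay in a known compact interval. The ancestor distribution must lie in a known compact class of light-tailed distributions that admit no earlier time origin and give their smallest value a probability bounded away from zero. This class may be infinite-dimensional. Under these conditions, a minimum distance estimator recovers the ancestral mean and the ancestor distribution with an error of order $J^{-1/2}$, plus a term that is exponentially small in $n$.
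\end{abstract}

\section{Introduction}
\label{sec-intro}

Branching processes describe populations that start from a few individuals and can be measured only after they have become large. Examples are the DNA molecules in a quantitative polymerase chain reaction (qPCR) and the cases in the first weeks of an epidemic. Ancestral inference asks what the later generations reveal about the initial size. \citet{HV} estimated the mean number of ancestors from $J$ replicates at the rate $J^{-1/2}$, assuming that each reaction has its own efficiency and keeps it in every cycle. \citet{VL} and \citet{JV25} allowed the efficiency to change, using branching processes in random environments (BPRE) that are independent and identically distributed (i.i.d.) across generations and replicates. The estimator of \citet{JV25} has an error of order $r^nJ^{-1/2}$, where $r>1$ and $n$ is the last generation used, and its limit theory requires $n/\log J\to0$. \citet{JV26} showed that the replicate average needs exponentially many replicates even when the offspring mean is known.

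These methods divide the observed sizes by the mean growth, which is known or extrapolated from the observed generations. Extrapolation requires the unobserved generations to be statistically like the observed ones. For absolute quantitation, one also needs the constant that converts the measurement into a count.

This paper shows that both requirements can be dropped when the replicates share their environment. At first sight the problem then has no solution, since the number of ancestors is multiplied by an unknown growth factor that is the same in all replicates. However, the ancestors and the early environment also affect the \emph{shape} of the distribution across replicates. We prove that they can be recovered from this shape.

\vspace{0.1in}
\noindent\textbf{Probability model:} Let $Z_{0,1},\dots,Z_{0,J}$ be i.i.d. with distribution $\mu$ on $\{1,2,\dots\}$, probability generating function (p.g.f.) $g=g_\mu$, and mean $m_A$. The environment is a sequence $\p=(p_0,p_1,\dots)$ common to all replicates. The individuals of generation $l$ reproduce independently with p.g.f. $f_{p_l}$, where
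\[
 f_p(s)=s\,u\big(p(s-1)\big),\qquad p\in I.
\]
We treat the two offspring families used by \citet{JV25}:
\[
 \text{Bernoulli model: } u(z)=1+z,\ I=(0,1);\qquad
 \text{Poisson model: } u(z)=e^z,\ I=(0,\infty).
\]
Thus an individual is replaced by $1+\mathrm{Bernoulli}(p)$ or by $1+\mathrm{Poisson}(p)$ individuals. One of the two models is fixed throughout. The environment may be random, with any joint distribution, provided that it is independent of the ancestors. We condition on it and treat it as an unknown parameter. Our standing assumption is the following.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=\textbf{(A\arabic*)}]
\item\label{A1} $p_l\in I$ for all $l$, and $\sum_l p_l=\infty$.
\end{enumerate}
Let $Z_{l,j}$ be the size of generation $l$ in replicate $j$; we drop $j$ for a generic replicate. Set $\Pi_l=\prod_{i<l}(1+p_i)$, $W_l=Z_l/\Pi_l$, and $W=\lim_l W_l$. Condition \ref{A1} says that $\Pi_l\to\infty$.

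One ambiguity cannot be removed, because any generation can be declared to be the ancestors. The $i$th \emph{time shift} of $(\mu,\p)$ is the model whose ancestor distribution is the law of $Z_i$ and whose environment is $\sigma^i\p=(p_i,p_{i+1},\dots)$. Its martingale limit is $\Pi_iW$. We call $\mu$ \emph{primitive} if it admits no earlier time origin, that is, if $g_\mu$ is not of the form $g_1\circ f_p$ with $g_1$ a p.g.f. and $p\in I$. Let $d_\mu$ be the smallest point in the support of $\mu$. The remaining assumptions are used only for stability and estimation.
\begin{enumerate}[resume,label=\textbf{(A\arabic*)},ref=\textbf{(A\arabic*)}]
\item\label{A2} All $p_l$ lie in a known compact interval $[a,b]\subset I$.
\item\label{A3} $\mu$ belongs to a known, weakly closed class $\M$ of primitive distributions such that $\sup_{\mu\in\M}g_\mu(s)<\infty$ for every $s>1$.
\item\label{A4} $\inf_{\mu\in\M}\mu(d_\mu)>0$.
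\end{enumerate}
For example, all zero-truncated Poisson mixtures with mixing distribution on a given compact subset of $(0,\infty)$ form such a class (Section \ref{sec-app}).

\subsection{Polymerase chain reaction and epidemic growth}

In the Bernoulli model, $p_l$ is the efficiency of cycle $l$. A shared environment idealizes wells that use the same reagents and the same thermal cycler. The early efficiencies cannot be read from the fluorescence, which is below the detection level during those cycles.

\citet{Piau} studied the Bernoulli model with varying efficiencies, taking them as known in order to estimate a mutation rate. \citet{CJK} showed that a single reaction reveals its initial number only through $W$ when the initial efficiency is less than one. Absolute quantitation without a standard curve is possible when the initial number is exactly Poisson. One can then use the fraction of empty wells \citep{VK} or the variance across wells \citep{TS}. We assume neither a parametric ancestor distribution nor known efficiencies, and we make no use of empty wells.

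In the Poisson model, $Z_{l,j}$ is the cumulative number of cases in community $j$. The communities follow a common policy, which may change the transmission rate $p_l$ from one week to the next. The unknown scale factor is a reporting rate.

\subsection{Our contributions}

The data come from a single generation.

\begin{scheme}\label{scheme}
We observe nonnegative variables $X_1,\dots,X_J$ such that
\[
 |X_j/c-Z_{n,j}|\le\omega\,(\Pi_n+Z_{n,j}),\qquad 1\le j\le J.
\]
The scale $c>0$, the generation number $n$, and the error level $\omega\in[0,1]$ are unknown. The measurement errors are otherwise arbitrary.
\end{scheme}

The usual fluorescence model is the case $\omega=0$. We allow errors so that $c$ cannot be read off from the lattice that contains the data.

We prove three results. First, the law of $W$, known only up to scale, determines $(\mu,\p)$ up to time shifts (Theorem \ref{thm-id}). Second, under \ref{A2}--\ref{A4} the inverse map is Lipschitz, although both $\mu$ and $\p$ may be infinite-dimensional (Theorem \ref{thm-lip}). Third, under the same assumptions $m_A$ can be estimated with an error of order $J^{-1/2}+(1+a)^{-n/2}+\omega$ (Theorem \ref{thm-est}). This bound decreases with $n$, in contrast with the rate $r^nJ^{-1/2}$ obtained for independent environments.

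The proofs rest on the following observation. For one ancestor, the inverse of the moment generating function of $W$ continues analytically to the plane slit along the negative axis. The environment produces branch points on the slit, and these accumulate at the origin. An ancestor p.g.f. is analytic at the origin, so it cannot hide them.

Section \ref{sec-mr} states the main results, and Section \ref{sec-app} gives applications. Section \ref{sec-aux} studies the branch points and proves two rigidity theorems. The main results are proved in Section \ref{sec-pf}, and Section \ref{sec-dis} discusses their limitations.

\section{Main Results}
\label{sec-mr}

\subsection{Ancestral mean estimation}

Under \ref{A2} and \ref{A3}, the parameter space $\Theta=\M\times[a,b]^{\mathbb N}$ is compact in the product topology. For $\theta=(\mu,\p)\in\Theta$, let $P_\theta$ be the law of $W/m_A$. Let $\hat P$ be the empirical law of $X_1/\bar X,\dots,X_J/\bar X$, where $\bar X$ is the sample mean. For $R\ge0$ define the weighted Wasserstein distance
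\[
 \D_R(P,\tilde P)=\int_0^\infty e^{Rx}\,\big|P(x,\infty)-\tilde P(x,\infty)\big|\,dx .
\]
The map $\theta\mapsto P_\theta$ is continuous for this distance, by Lemma \ref{lem-mgf}. Following \citet{Wolf}, we take a measurable minimizer
\begin{equation}\label{def-est}
 \hat\theta=(\hat\mu,\hat\p)\in\operatorname*{arg\,min}_{\theta\in\Theta}\D_R(\hat P,P_\theta),
 \qquad \hat m_A=\sum_k k\,\hat\mu(k).
\end{equation}
If $\bar X=0$, we let $\hat\theta$ be any fixed point of $\Theta$. Put $\bar d=\max_{\mu\in\M}d_\mu$ and $\kappa=2(1+b)\,u(-b)^{-\bar d}$. We measure the error by
\[
 \mathcal L(\theta,\tilde\theta)=\sum_{k\ge1}k\,|\mu(k)-\tilde\mu(k)|+\sup_{l\ge0}\kappa^{-l}|p_l-\tilde p_l| .
\]
This loss dominates $|m_A-\tilde m_A|$ and the total variation distance between $\mu$ and $\tilde\mu$.

\begin{theorem}\label{thm-est}
Let \ref{A2}--\ref{A4} hold. There is $R_0$, depending only on the offspring model and on $(a,b,\M)$, with the following property. For every $R\ge R_0$ there is $C<\infty$ such that, under Sampling Scheme \ref{scheme},
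\[
 \E|\hat m_A-m_A|\le \E\,\mathcal L(\hat\theta,\theta)\le C\big(J^{-1/2}+(1+a)^{-n/2}+\omega\big)
\]
for all $\theta\in\Theta$ and all $J,n,c,\omega$. Without \ref{A4}, and for any $R\ge0$, we still have $\E\,\mathcal L(\hat\theta,\theta)\to0$ uniformly in $\theta$ and $c$ as $J\to\infty$, $n\to\infty$, and $\omega\to0$.
\end{theorem}

\begin{remark}
The order $J^{-1/2}$ cannot be improved if $\M$ contains the zero-truncated Poisson distributions with parameters in an interval. Parameters at distance $J^{-1/2}$ give samples of ancestors with bounded Kullback--Leibler divergence, and branching cannot increase the divergence. So for $\omega=0$ and $J\le(1+a)^n$, the minimax rate for $m_A$ over such a class is the same as if the ancestors were counted directly.
\end{remark}

\subsection{Identifiability and stability}

The derivative $f_p'$ has exactly one zero $x_p$ in $\C$, and this zero is simple. The zero and the critical value $v_p=f_p(x_p)$ are
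\begin{equation}\label{crit}
 x_p=-\frac{1-p}{2p},\quad v_p=-\frac{(1-p)^2}{4p}\quad\text{(Bernoulli)};\qquad
 x_p=-\frac1p,\quad v_p=-\frac{e^{-1-p}}{p}\quad\text{(Poisson)}.
\end{equation}
In both models $dv_p/dp>0$. Let $p_*$ solve $v_{p_*}=-1$. Then $p_*=3-2\sqrt2\approx0.172$ in the Bernoulli model and $p_*\approx0.278$ in the Poisson model. Quantities that belong to a second parameter value carry a tilde.

\begin{theorem}\label{thm-id}
Let $\p$ and $\tilde\p$ satisfy \ref{A1}, and let $\mu$ and $\tilde\mu$ be any distributions on $\{1,2,\dots\}$. Suppose that $\beta W$ and $\tilde\beta\tilde W$ have the same law for some $\beta,\tilde\beta>0$.
\begin{enumerate}[label=(\roman*)]
\item There are $i,k\ge0$ such that the $i$th time shift of $(\mu,\p)$ equals the $k$th time shift of $(\tilde\mu,\tilde\p)$, and $\beta/\Pi_i=\tilde\beta/\tilde\Pi_k$.
\item Suppose that $g$ and $\tilde g$ are entire, or that $p_l,\tilde p_l>p_*$ for all $l$. Then one can take $i=0$ or $k=0$. If in addition $\mu$ and $\tilde\mu$ are primitive, then $(\mu,\p,\beta)=(\tilde\mu,\tilde\p,\tilde\beta)$.
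\end{enumerate}
The threshold $p_*$ is sharp. For every $\p$ with $p_0<p_*$, there are a geometric distribution $\mu$ and a second model $(\tilde\mu,\tilde\p)$ that have the same first time shift, although neither model is a time shift of the other.
\end{theorem}

\begin{remark}
No such theorem holds for all offspring families. For geometric offspring on $\{1,2,\dots\}$, the limit $W$ from one ancestor is exponential in every environment with $\Pi_l\to\infty$. Related failures of identifiability are known for birth--death processes \citep{LP}.
\end{remark}

Our last main result makes Theorem \ref{thm-id} quantitative.

\begin{theorem}\label{thm-lip}
Let \ref{A2}--\ref{A4} hold. There are $R_0$ and $C$, depending only on the offspring model and on $(a,b,\M)$, such that
\[
 \mathcal L(\theta,\tilde\theta)\le C\,\D_R(P_\theta,P_{\tilde\theta})\qquad\text{for all }\theta,\tilde\theta\in\Theta\text{ and }R\ge R_0 .
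\]
\end{theorem}

\section{Applications}
\label{sec-app}

\subsection{Absolute quantitation with pipetting error}

An entire p.g.f. with no critical point in $(-\infty,0)$ is primitive. Indeed, suppose that $g=g_1\circ f_p$ is entire. The power series $g_1$ has nonnegative coefficients and is finite on $[0,\infty)$, so it is entire. Hence $g'(x_p)=0$.

Now let the number of molecules in a well be Poisson with a random mean $\Lambda\in[\lambda_0,\lambda_1]$, where $\lambda_0>0$, and discard the empty wells. The distribution of $\Lambda$ describes the pipetting error and is unknown. Then
\[
 g(s)=\frac{\E[e^{-\Lambda}(e^{\Lambda s}-1)]}{\E[1-e^{-\Lambda}]},
\]
so $g'>0$ on $\R$ and $\mu(1)\ge\lambda_0e^{-\lambda_1}$. The class of these distributions is a continuous image of the compact set of mixing distributions. It therefore satisfies \ref{A3} and \ref{A4}. It still does so after finitely many point masses are added.

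\subsection{Calibration and relative quantitation}

Write $\delta=J^{-1/2}+(1+a)^{-n/2}+\omega$. The signal per ancestor is $c\Pi_n$; this is the quantity that a standard curve is meant to supply.

\begin{corollary}\label{cor-rel}
Let \ref{A2}--\ref{A4} hold and let $R\ge R_0$. Then
\[
 \E\Big|\frac{\bar X/\hat m_A}{c\,\Pi_n}-1\Big|\le C\delta .
\]
Suppose that a target $T$ and a calibrator $C$ each satisfy these assumptions, with possibly different environments, scales, and generation numbers. Then the mean absolute error of $\hat m_{A,T}/\hat m_{A,C}$ as an estimator of $m_{A,T}/m_{A,C}$ is at most a constant times $\delta_T+\delta_C$.
\end{corollary}

\begin{remark}
Environments that are i.i.d. Beta or Gamma over generations, and shared by the replicates, satisfy \ref{A1} almost surely. So Theorem \ref{thm-id} applies to them. They do not satisfy \ref{A2}. However, the data depend only on $p_0,\dots,p_{n-1}$. By conditioning, for any random shared environment, Theorem \ref{thm-est} gives
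$\E|\hat m_A-m_A|\le C\delta+C\bm P(p_l\notin[a,b]\text{ for some }l<n)$.
\end{remark}

\section{Transform Bounds and Rigidity}
\label{sec-aux}

This section contains the analytic results needed for the proofs. Write $f_l,x_l,v_l$ for $f_{p_l},x_{p_l},v_{p_l}$, and let $\partial f_l$ be the derivative of $f_p$ in $p$ at $p=p_l$. Put $F_{i,j}=f_i\circ\dots\circ f_{j-1}$. Let $\Hp$ be the open upper half-plane and $\Sl=\C\setminus(-\infty,0]$. A function is \emph{analytic} on an interval if it is holomorphic in a complex neighborhood of that interval. It is \emph{regular} there if it is also real with a positive derivative.

In both models $(1-z)u(z)\le1$ for real $z$. Taking $z=p(s-1)$, we obtain
\begin{equation}\label{frac}
 1-\frac1{f_p(s)}\le(1+p)\Big(1-\frac1s\Big)\quad(s>0),\qquad
 \frac1{|f_p(s)|}\ge\frac1{|s|}+p\quad(x_p\le s<0).
\end{equation}
This is a comparison with fractional linear p.g.f.s, in the manner of \citet{Agresti}.

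We write $f_p^{-1}$ for the inverse of $f_p:[x_p,\infty)\to[v_p,\infty)$ and for its continuation. It equals $x_p+\sqrt{(w-v_p)/p}$ in the Bernoulli model. It equals $p^{-1}\mathrm{LW}(pe^pw)$ in the Poisson model, where $\mathrm{LW}$ is the principal branch of the Lambert function. We use the following standard properties of the square root and of $\mathrm{LW}$ \citep{Corless}.
\begin{itemize}
\item The function $f_p^{-1}$ is holomorphic on $\C\setminus(-\infty,v_p]$ and maps $\Hp$ into $\Hp$. Hence it maps $\Sl$ into $\Sl$.
\item It extends from $\Hp$ to $\overline\Hp$, continuously in $(p,w)$. Its boundary values on $(-\infty,v_p)$ lie in $\Hp$.
\item It continues analytically from $\Hp$ across every real point other than $v_p$.
\item As $|w|\to\infty$, its modulus is of order $|w|^{1/2}$ in the Bernoulli model and $\log|w|$ in the Poisson model, uniformly for $p\in[a,b]$.
\end{itemize}

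Our first lemma concerns $\varphi_{\p}(t)=\E[e^{tW}\mid Z_0=1]$. Its functional equation is the classical one of \citet{Harris}, in a varying environment.

\begin{lemma}\label{lem-mgf}
Under \ref{A1}, $\varphi_{\p}$ is entire, $\varphi_{\p}(0)=\varphi_{\p}'(0)=1$, and $\varphi_{\p}(t)\le1/(1-t)$ for $t<1$. It is a regular map of $\R$ onto $(0,\infty)$, and
\begin{equation}\label{poincare}
 \varphi_{\p}(t)=F_{0,l}\big(\varphi_{\sigma^l\p}(t/\Pi_l)\big).
\end{equation}
For any ancestor distribution, $\E(W-W_l)^2\le Cm_A/\Pi_l$ with an absolute constant $C$. For $\p\in[a,b]^{\mathbb N}$, the functions $\varphi_{\p}$ are uniformly bounded on compact sets and depend continuously on $\p$.
\end{lemma}

\begin{proof}
Let $Z_0=1$. Then $\E e^{tW_l}=F_{0,l}(e^{t/\Pi_l})$, and $l$ applications of \eqref{frac} give
\[
 1-1/\E e^{tW_l}\le\Pi_l(1-e^{-t/\Pi_l})\le t .
\]
So the martingale $(W_l)$ is bounded in $L^2$ by an absolute constant, $\E W=1$, and $\varphi_{\p}(t)\le1/(1-t)$ for $t<1$. In particular $\varphi_{\p}(-\infty)=0$.

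Given $Z_l$, the variable $\Pi_lW$ is a sum of $Z_l$ independent limits in the environment $\sigma^l\p$. This proves \eqref{poincare} and the bound on $\E(W-W_l)^2$. By \eqref{poincare}, $|\varphi_{\p}|\le F_{0,l}(2)$ on $|t|\le\Pi_l/2$. Hence $\varphi_{\p}$ is entire, with bounds that are uniform on $[a,b]^{\mathbb N}$. Finally, the law of $W_l$ is continuous in $\p$, and $W_l\to W$ in $L^2$ uniformly on $[a,b]^{\mathbb N}$. This gives the continuity.
\end{proof}

A \emph{system} is a pair $(\p,\beta)$, where $\p$ satisfies \ref{A1} and $\beta>0$. We associate with it
\[
 \beta_l=\beta/\Pi_l,\qquad \phi_l(t)=\varphi_{\sigma^l\p}(\beta_lt),\qquad \psi_l=\phi_l^{-1}:(0,\infty)\to\R .
\]
Then $\phi_l=f_l\circ\phi_{l+1}$ and $\phi_l'(0)=\beta_l$. Also $\E e^{t\beta W}=g(\phi_0(t))$ for $t\le0$, and for all $t\in\C$ if $g$ is entire. The \emph{orbit} of a point $s\ne0$ is defined by $s_0=s$ and $s_{l+1}=f_l^{-1}(s_l)$. On the negative axis we use boundary values from $\Hp$. If $s_i\in[v_i,0)$ for all $i<l$, then the second inequality in \eqref{frac} gives
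\begin{equation}\label{exit}
 p_0+\dots+p_{l-1}<1/|s| .
\end{equation}
So the orbit of a negative point enters $\Hp$ after finitely many steps, and it then stays there.

\begin{lemma}\label{lem-inv}
The function $\psi_0$ extends holomorphically to $\Sl$, and continuously from $\Hp$ to $\overline\Hp\setminus\{0\}$. The extension satisfies $\phi_l(\psi_0(s))=s_l$ for all $l$. For each $\rho>1$, the quantity $\beta|\psi_0(s)|$ is bounded uniformly over $1/\rho\le|s|\le\rho$ and $\p\in[a,b]^{\mathbb N}$.
\end{lemma}

\begin{proof}
The map $T(s)=(\sqrt s-1)/(\sqrt s+1)$ sends $\Sl$ conformally onto the unit disc. The self-map $T\circ f_p^{-1}\circ T^{-1}$ of the disc fixes $0$, with derivative $\lambda=1/(1+p)$. By the Schwarz--Pick lemma, its modulus at $z$ is at most
\[
 |z|\,\frac{|z|+\lambda}{1+\lambda|z|}\le|z|\Big(1-\tfrac12(1-\lambda)(1-|z|)\Big).
\]
Since $\sum_l p_l/(1+p_l)=\infty$, we get $s_l\to1$ uniformly on compact subsets of $\Sl$. The convergence is also uniform in $\p\in[a,b]^{\mathbb N}$.

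Every $\varphi_{\p}$ is bounded by $2$ on $|t|\le1/2$ and has derivative $1$ at $0$. So each has a local inverse on one fixed disc about $1$, with values in $|t|\le1/2$. Using this inverse, set
\begin{equation}\label{psi}
 \psi_0(s)=\beta_l^{-1}\varphi_{\sigma^l\p}^{-1}(s_l)\qquad\text{for $l$ large.}
\end{equation}
This agrees with the real inverse near $s=1$. By the identity theorem, it defines a holomorphic function on $\Sl$ with $\phi_l(\psi_0(s))=s_l$ for all $l$.

Let $A=\{s\in\overline\Hp:1/\rho\le|s|\le\rho\}$, and choose $l$ with $p_0+\dots+p_{l-1}\ge\rho$. The map $s\mapsto s_l$ is continuous on $A$, and by \eqref{exit} its image is a compact subset of $\Sl$. So \eqref{psi} gives the continuous extension. On $[a,b]^{\mathbb N}$ we may take $l=\lceil\rho/a\rceil$, and the union of the images over $[a,b]^l$ is still a compact subset of $\Sl$. This gives the uniform bound on $A$. The lower half-plane follows by conjugation.
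\end{proof}

We call $s<0$ a \emph{branch point} if $s_j=v_j$ for some $j$. The least such $j$ is its \emph{level}. The next lemma shows that the branch points can be read off from $\psi_0$ and that they accumulate at $0$.

\begin{lemma}\label{lem-branch}
The following statements hold for every system.
\begin{enumerate}[label=(\alph*)]
\item The function $\psi_0$ continues analytically from $\Hp$ across $s<0$ if and only if $s$ is not a branch point.
\item If $s$ is a branch point of level $j$, then $s_i>v_i$ for $i<j$. Hence $F_{0,j}^{-1}=f_{j-1}^{-1}\circ\dots\circ f_0^{-1}$ is a regular map of $[s,\infty)$ onto $[v_j,\infty)$.
\item Every interval $[-r,0)$ contains a branch point whose level $j$ satisfies $p_0+\dots+p_{j-1}<1/r$.
\item The function $\phi_0$ determines $\p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $s$ is not a branch point, then each $f_l^{-1}$ is holomorphic at $s_l$ or continues across it. So \eqref{psi} continues $\psi_0$ across $s$. If $s_j=v_j$, then $t=\psi_0(s)$ satisfies $\phi_{j+1}(t)=x_j$, and therefore $\phi_0'(t)=0$. A continuation would satisfy $\phi_0'(t)\psi_0'(s)=1$, which is impossible.

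(b) An orbit with $s_i<v_i$ enters $\Hp$ and never returns to $\R$.

(c) Let $(y_l)$ be the orbit of $-r$, and let $j$ be the first index with $y_j\le v_j$. It exists and obeys the stated bound, by \eqref{exit}. The map $F_{0,j}^{-1}$ is increasing from $[-r,0]$ onto $[y_j,0]$. The point that it sends to $v_j$ is a branch point of level $j$.

(d) The smallest branch point is $v_0$. By (a), $\phi_0$ determines $v_0$, and hence $p_0$. It then determines $\phi_1=f_0^{-1}\circ\phi_0$ on $\R$, and we repeat the argument.
\end{proof}

\begin{lemma}\label{lem-glue}
Let $H$ be entire. If $H\circ\psi_l$ extends from $(0,\infty)$ to an analytic function on $\R$, then it extends to an entire function.
\end{lemma}

\begin{proof}
The extension is holomorphic on a union $V$ of discs centered at the points of $\R$. The function $H\circ\psi_l$ is holomorphic on $\Sl$. The two agree on the connected set $V\cap\Sl$, and $V\cup\Sl=\C$.
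\end{proof}

The next theorem is the key result. It turns a local relation between two systems into an identity. For a single rational or polynomial map, the extension of local conjugacies to global ones is studied by \citet{BE} and \citet{Inou}. Here the maps change from one generation to the next, and we give a direct proof.

\begin{theorem}\label{thm-germ}
Consider two systems. Suppose that $h=\tilde\phi_0\circ\psi_0$ extends from $(0,\infty)$ to a regular function on $[-r,\infty)$, where $r>0$. Then $\phi_{j+1}=\tilde\phi_{k+1}$ for some $j,k\ge0$ with $p_0+\dots+p_{j-1}<1/r$.
\end{theorem}

\begin{proof}
We have $h(0)=0$, and $\psi_0=\tilde\psi_0\circ h$ on $(0,\infty)$. Since $h'>0$, the function $h$ maps the upper half of a thin neighborhood of $[-r,\infty)$ into $\Hp$. The identity therefore holds on that set as well.

Let $s\in[-r,0)$ be the branch point of level $j$ given by Lemma \ref{lem-branch}(c). By Lemma \ref{lem-branch}(a), $h(s)$ is a branch point of the second system. Let $k$ be its level. By Lemma \ref{lem-branch}(b),
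\[
 h_1=\tilde F_{0,k}^{-1}\circ h\circ F_{0,j}
\]
is a regular map of $[v_j,\infty)$ onto $[\tilde v_k,\infty)$. It fixes $0$, and $\tilde\phi_k=h_1\circ\phi_j$ on $\R$.

We now lift $h_1$ through the critical points. Put
\[
 \chi(s)=\operatorname{sgn}(s-x_j)\sqrt{f_j(s)-v_j},\qquad
 \tau(y)=\operatorname{sgn}(y)\sqrt{h_1(v_j+y^2)-\tilde v_k},
\]
and define $\tilde\chi$ from $\tilde f_k$ in the same way. All three functions are regular on $\R$. The range of $\chi$ is $\R$ in the Bernoulli model and $(-\sqrt{|v_j|},\infty)$ in the Poisson model. The function $\tau$ is odd, maps $\R$ onto $\R$, and sends $\sqrt{|v_j|}$ to $\sqrt{|\tilde v_k|}$. So in both models it maps the range of $\chi$ onto the range of $\tilde\chi$.

Hence $h_2=\tilde\chi^{-1}\circ\tau\circ\chi$ is a regular map of $\R$ onto $\R$, and $\tilde f_k\circ h_2=h_1\circ f_j$. Since $h_2>\tilde x_k$ on $(x_j,\infty)$, it follows that
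\[
 h_2=\tilde\phi_{k+1}\circ\psi_{j+1}\quad\text{and}\quad h_2^{-1}=\phi_{j+1}\circ\tilde\psi_{k+1}\qquad\text{on }(0,\infty).
\]
By Lemma \ref{lem-glue}, both $h_2$ and $h_2^{-1}$ extend to entire functions. These are inverse to each other, so $h_2$ is affine. It fixes $0$ and $1$, so it is the identity.
\end{proof}

For the rate of convergence we need a linearized version of this theorem. It must allow perturbations that grow exponentially with the generation number.

\begin{theorem}\label{thm-lin}
Let $(\p,\beta)$ be a system with $\p\in[a,b]^{\mathbb N}$, and let $\kappa\ge1$. Suppose that real numbers $\dot p_i$ and entire functions $\dot\phi_i$ satisfy, for all $i\ge0$,
\begin{gather}
 \dot\phi_i=f_i'(\phi_{i+1})\,\dot\phi_{i+1}+\dot p_i\,\partial f_i(\phi_{i+1}),\qquad \dot\phi_i(0)=0,\label{lin1}\\
 |\dot p_i|+\sup_{|t|\le\Pi_i}|\dot\phi_i(t)|\le\kappa^i.\label{lin2}
\end{gather}
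Suppose also that $\dot\phi_0\circ\psi_0$ extends from $(0,\infty)$ to an analytic function on $[-r,\infty)$ that vanishes at $0$. Then $\dot\phi_i=0$ and $\dot p_i=0$ for all $i\ge1/(ar)$.
\end{theorem}

\begin{proof}
Put $h_i=\dot\phi_i\circ\psi_i$, which is holomorphic on $\Sl$. By \eqref{lin1} and the identity theorem,
\begin{equation}\label{lin3}
 h_i(w)=f_i'(s)\,h_{i+1}(s)+\dot p_i\,\partial f_i(s),\qquad s=f_i^{-1}(w),\quad w\in\Sl .
\end{equation}

\emph{Step 1: growth.} We claim that, for some $C\ge1$,
\begin{equation}\label{growth}
 |h_i(w)|\le C\kappa^i|w|^{3/2}\qquad(i\ge0,\ w\in\Sl,\ |w|\ge1).
\end{equation}
In the Bernoulli model, $s$ and $f_i'(s)$ are of order $|w|^{1/2}$, and $\partial f_i(s)=s(s-1)$. In the Poisson model, $s$ is of order $\log|w|$, while $f_i'(s)=w(p_i+1/s)$ and $\partial f_i(s)=w(s-1)$. So there is $w_0>1$ such that, for $|w|\ge w_0$ and all $i$,
\[
 1\le|s|\le\frac{|w|}2,\qquad |f_i'(s)|\,|s|^{3/2}\le\frac{|w|^{3/2}}{2\kappa},\qquad |\partial f_i(s)|\le\frac{|w|^{3/2}}2 .
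\]
For each $T$, iterating \eqref{lin1} a bounded number of times and using \eqref{lin2} gives $|\dot\phi_i(t)|\le C_T\kappa^i$ on $|t|\le T\Pi_i$. Together with Lemma \ref{lem-inv}, this proves \eqref{growth} for $|w|\le w_0$. If \eqref{growth} holds for $|w|\le2^mw_0$, then \eqref{lin3} gives it for $|w|\le2^{m+1}w_0$ with the same $C$. The claim follows by induction on $m$.

\emph{Step 2: continuation.} Take a branch point in $[-r,0)$ of level $j<1/(ar)$, and let $(s_i)$ be its orbit. For $i<j$ we have $f_i'>0$ on $[s_{i+1},\infty)$. Also $\partial f_i(0)=0$. So \eqref{lin3} shows inductively that, for $i\le j$, the function $h_i$ extends analytically to $[s_i,\infty)$ and vanishes at $0$.

In particular, $h_j$ is analytic on $[v_j,\infty)=f_j(\R)$. Hence $B=h_j\circ f_j-\dot p_j\,\partial f_j$ is analytic on $\R$, and $B(0)=0$. On $(0,\infty)$ we have $B=H\circ\psi_{j+1}$ with $H=f_j'(\phi_{j+1})\dot\phi_{j+1}$. So $B$ is entire, by Lemma \ref{lem-glue}.

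The only possible pole of $h_{j+1}=B/f_j'$ is $x_j$. By Lemma \ref{lem-inv}, $h_{j+1}$ is bounded near $x_j$, so it is entire. By \eqref{growth} it is affine. It vanishes at $0$, and $h_{j+1}(1)=\dot\phi_{j+1}(0)=0$. Thus $h_{j+1}=0$ and $\dot\phi_{j+1}=0$.

\emph{Step 3: later generations.} Suppose that $\dot\phi_i=0$. Evaluate \eqref{lin1} at $t=\psi_{i+1}(x_i)$, where $\phi_{i+1}(t)=x_i$. This gives $\dot p_i\,\partial f_i(x_i)=0$. The number $\partial f_i(x_i)$ is the derivative $dv_p/dp$ at $p_i$, which is positive. So $\dot p_i=0$, and then $\dot\phi_{i+1}=0$. The theorem follows by induction.
\end{proof}

\section{Proofs of Main Results}
\label{sec-pf}

Theorem \ref{thm-est} depends on Theorem \ref{thm-lip}, which in turn depends on Theorem \ref{thm-id}. We therefore start with the last of these.

\subsection{Proof of Theorem \ref{thm-id}}

\begin{proof}
(i) The hypothesis says that $g\circ\phi_0=\tilde g\circ\tilde\phi_0$ on $(-\infty,0]$. Put $d=d_\mu$, $\tilde d=d_{\tilde\mu}$, and $\alpha=d/\tilde d$. Near $0$ we can write $g=\gamma^d$ and $\tilde g=\tilde\gamma^{\tilde d}$, where $\gamma$ and $\tilde\gamma$ are regular and vanish at $0$. Then $h=\tilde\phi_0\circ\psi_0$ satisfies
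\[
 h(s)=\tilde\gamma^{-1}\big(\gamma(s)^\alpha\big)\qquad\text{for small }s>0 .
\]
For small $\epsilon$, this formula continues $h$ to the sector $0<|s|<\epsilon$, $-\epsilon<\arg s<\pi+\epsilon$. There $h(s)=Cs^\alpha(1+o(1))$ as $s\to0$, with $C>0$.

Suppose that $\alpha<1$. For small $\epsilon$, the function $h$ maps the sector into $\Sl$. Then $\tilde\psi_0\circ h$ continues $\psi_0$ across $(-\epsilon,0)$, contrary to Lemma \ref{lem-branch}(a) and (c). So $\alpha\ge1$, and by symmetry $d=\tilde d$.

It follows that $h$ is regular on some $[-r,\infty)$. Theorem \ref{thm-germ} gives indices with
\begin{equation}\label{common}
 \phi_i=\tilde\phi_k .
\end{equation}
Any such identity implies $\sigma^i\p=\sigma^k\tilde\p$, by Lemma \ref{lem-branch}(d). It also implies $\beta_i=\tilde\beta_k$ and $g\circ F_{0,i}=\tilde g\circ\tilde F_{0,k}$. This proves (i).

(ii) Choose $(i,k)$ satisfying \eqref{common} with $i+k$ minimal, and suppose that $i,k\ge1$. Put $p=p_{i-1}$ and $\tilde p=\tilde p_{k-1}$. Then
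\[
 G:=g_1\circ f_p=\tilde g_1\circ f_{\tilde p}\quad\text{on }[0,1],\qquad g_1=g\circ F_{0,i-1},\quad \tilde g_1=\tilde g\circ\tilde F_{0,k-1}.
\]
It suffices to show that $p=\tilde p$, since then $\phi_{i-1}=\tilde\phi_{k-1}$, contrary to minimality. Let $\varrho=\infty$ if $g$ and $\tilde g$ are entire, and $\varrho=1$ otherwise. In both cases $g_1$ and $\tilde g_1$ are analytic on $(-\varrho,\varrho)$, and this interval contains $v_p$ and $v_{\tilde p}$.

In the Poisson model, both expressions for $G$ are analytic on $(-\infty,1)$, so they agree there. As $s\to-\infty$, they are asymptotic to positive multiples of $s^de^{dps}$ and $s^de^{d\tilde ps}$. Hence $p=\tilde p$.

In the Bernoulli model, suppose that $p<\tilde p$, and put $y=2(x_{\tilde p}-x_p)>0$. The function $g_1\circ f_p$ is analytic on $(2x_p-\varrho,\varrho)$ and symmetric about $x_p$. On the subinterval $(2x_{\tilde p}-\varrho,\varrho)$ it equals $\tilde g_1\circ f_{\tilde p}$, which is symmetric about $x_{\tilde p}$. Therefore
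\[
 G(s)=G(2x_{\tilde p}-s)=G(s-y),\qquad 0<s<\varrho .
\]
If $\varrho=\infty$, this contradicts the strict monotonicity of $G$ on $(0,\infty)$. If $\varrho=1$, letting $s\uparrow1$ gives $g_1(f_p(1-y))=1$. This is impossible, because $|f_p(1-y)|<1$. By symmetry, $p=\tilde p$.

Thus $i=0$ or $k=0$. If exactly one of them is zero, then one of the ancestor distributions is not primitive. This proves (ii).

It remains to prove sharpness. Let $p=p_0<p_*$, and choose $1<\zeta<\rho<|v_p|$. Let $g(s)=(\zeta-1)s/(\zeta-s)$, which is a geometric p.g.f. For $\tilde p\ne p$ close to $p$, put $\tilde g=g\circ f_p\circ f_{\tilde p}^{-1}$. As $\tilde p\to p$, the map $f_p\circ f_{\tilde p}^{-1}$ tends to the identity uniformly near $\{|s|\le\rho\}$. Hence on this disc
\[
 \tilde g(s)=\frac{A}{1-s/\tilde\zeta}+B(s),
\]
where $\tilde\zeta\to\zeta$ and $A\to\zeta-1$ are real, and $B$ is holomorphic and tends uniformly to a constant. By Cauchy's estimate, the $k$th coefficient of $\tilde g$ is $A\tilde\zeta^{-k}+o(1)\rho^{-k}$, uniformly in $k\ge1$. These coefficients are all positive when $\tilde p$ is close to $p$. Also $\tilde g(0)=0$ and $\tilde g(1)=1$, so $\tilde g$ is a p.g.f.

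Take $\tilde\p=(\tilde p,p_1,p_2,\dots)$. The first time shifts of the two models agree. The ratio $\tilde m_A/m_A=(1+p)/(1+\tilde p)$ is close to $1$ and different from $1$. A time shift multiplies the mean by $1$ or by at least $1+\min(p,\tilde p)$. So neither model is a time shift of the other.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lip}}

We argue by compactness and linearization, as is customary for finite mixtures \citep{Chen}. The additional difficulty here is that the main discrepancy between two models may occur in later and later generations. We handle this by moving the time origin along with the discrepancy. The next lemma controls the resulting ancestor p.g.f.s. Put $Q_n=\prod_{i<n}f_i'(0)=\prod_{i<n}u(-p_i)$ and $\bar m=\sup_{\M}m_A$. In this subsection $n$ is a free index, and constants depend only on the model and on $(a,b,\M)$.

\begin{lemma}\label{lem-G}
Let $\theta,\tilde\theta\in\Theta$ satisfy $d_\mu=d_{\tilde\mu}=d$ and $S:=\sum_{i<n}|p_i-\tilde p_i|\le1$. Put
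\[
 G=Q_n^{-d}\,g\circ F_{0,n},\qquad \tilde G=Q_n^{-d}\,\tilde g\circ\tilde F_{0,n}.
\]
There is a constant $C_1$ such that both functions are bounded by $C_1$ on $|s|\le1/2$, and both vanish to order exactly $d$ at $0$, with leading coefficient at least $1/C_1$. Moreover,
\[
 \sup_{|s|\le1/2}|G-\tilde G|\le C_1\Big(S+\sup_{|s|\le1}|g-\tilde g|\Big).
\]
\end{lemma}

\begin{proof}
Let $|s|\le3/4$ and $z_i=F_{i,n}(s)$. The function $z\mapsto u(p(z-1))$ is a p.g.f., so $|z_i|\le u(-a/4)|z_{i+1}|$, and $u(-a/4)<1$. Also $|z_i|\le u(-p_i)|z_{i+1}|(1+C|z_{i+1}|)$. Multiplying these bounds gives $|F_{i,n}(s)|\le CQ_n/Q_i$. By Cauchy's estimate, $|F_{0,i}'|\le CQ_i$ on $|s|\le1/2$. Hence, for $|s|\le1/2$,
\[
 \Big|\frac{\partial F_{0,n}(s)}{\partial p_i}\Big|=|F_{0,i}'(z_i)|\,|\partial f_i(z_{i+1})|\le CQ_i|z_{i+1}|\le CQ_n .
\]
Along the segment from $\p$ to $\tilde\p$, the product $Q_n$ changes by a factor of at most $e^{CS}$. So $|\tilde F_{0,n}|\le CQ_n$ and $|F_{0,n}-\tilde F_{0,n}|\le CQ_nS$ on $|s|\le1/2$.

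For $|z|\le1$ we have $|g(z)|\le|z|^d$ and $|g'(z)|\le\bar m|z|^{d-1}$, and likewise for $\tilde g$. The Schwarz lemma gives $|(g-\tilde g)(z)|\le|z|^d\sup_{|s|\le1}|g-\tilde g|$. The upper bounds follow. The leading coefficients are $\mu(d)$ and $\tilde\mu(d)(\tilde Q_n/Q_n)^d$, and these are bounded below by \ref{A4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lip}]
\emph{Step 1: constants.} Consider any two holomorphic functions $G,\tilde G$ on $|s|<1/2$ that are real on the real axis. Suppose that they are bounded by $C_1$ and vanish to the same order $d\le\bar d$ at $0$, with leading coefficients at least $1/C_1$. Write $G=\gamma^d$ and $\tilde G=\tilde\gamma^d$ near $0$, with $\gamma,\tilde\gamma$ regular. By Cauchy's estimates and the inverse function theorem, there is $r\in(0,1/2)$, depending only on $C_1$ and $\bar d$, such that
\begin{equation}\label{def-r}
 \tilde\gamma^{-1}\circ\gamma\text{ is regular on }[-r,r],\qquad G'\ne0\text{ on }[-r,r]\setminus\{0\}.
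\end{equation}
Put $N=\lceil1/(ar)\rceil$, and choose an integer $M>N$ with
\begin{equation}\label{def-M}
 \bar m\,\kappa^{N-M}\le\frac{a}{2(1+a)} .
\end{equation}
Choose $\rho\ge2$ such that $F_{0,i}([v_i,1])\subset(-\rho,\rho)$ for all $i<N$ and all $\p\in[a,b]^{\mathbb N}$.

We attach to $\theta$ the system $(\p,1/m_A)$. Then $L=g\circ\phi_0$ is the moment generating function of $P_\theta$. By Lemma \ref{lem-inv}, there is $R_0$ such that $|\psi_0(s)|\le R_0$ for all $|s|=\rho$ and $\theta\in\Theta$. Since $\D_R$ increases with $R$, it suffices to treat $R=R_0$.

\emph{Step 2: reduction.} For a pair $\theta,\tilde\theta$, let $\varepsilon=\D_{R_0}(P_\theta,P_{\tilde\theta})$. Integration by parts gives
\begin{equation}\label{L-eps}
 |L(t)-\tilde L(t)|\le|t|\,\varepsilon,\qquad \operatorname{Re}t\le R_0 .
\end{equation}
Define
\[
 \Delta_l=\min\Big\{1,\ |p_l-\tilde p_l|+\sup_{|t|\le\Pi_l}|\phi_l(t)-\tilde\phi_l(t)|\Big\},\qquad
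 D=\max_{l\ge0}\kappa^{-l}\Delta_l .
\]
Given $T$, choose $k$ with $(1+a)^k\ge T$. We have $\phi_l=F_{l,l+k}\circ\phi_{l+k}$, and $F_{l,l+k}$ is locally Lipschitz in its argument and its parameters. Hence
\begin{equation}\label{prop}
 \sup_{|t|\le T\Pi_l}|\phi_l-\tilde\phi_l|\le C_T(\Delta_l+\dots+\Delta_{l+k})
\end{equation}
whenever the sum on the right is less than $1$. In particular, $|\phi_0-\tilde\phi_0|\le CD$ on $|t|\le R_0$; when $D$ is not small, this follows from boundedness. For $|s|=\rho$ and $t=\psi_0(s)$,
\[
 g(s)-\tilde g(s)=L(t)-\tilde L(t)+\tilde g(\tilde\phi_0(t))-\tilde g(\phi_0(t)).
\]
By the maximum principle,
\begin{equation}\label{g-D}
 \sup_{|s|\le\rho}|g-\tilde g|\le C(\varepsilon+D).
\end{equation}
Since $\rho\ge2$, Cauchy's estimate gives $|\mu(k)-\tilde\mu(k)|\le C2^{-k}(\varepsilon+D)$. Also $|p_l-\tilde p_l|\le(1+b)\Delta_l$. So $\mathcal L\le C(\varepsilon+D)$, and it remains to prove that $D\le C\varepsilon$.

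\emph{Step 3: moving the time origin.} Suppose, to the contrary, that $D>0$ and $\varepsilon/D\to0$ along a sequence of pairs. We suppress the index of the sequence and pass to subsequences freely.

We may assume that $\theta$ and $\tilde\theta$ converge. Since $D\le1$, we have $\varepsilon\to0$. So the two limits have the same law $P_\theta$, and they coincide by Theorem \ref{thm-id}(ii). It follows that $\Delta_l\to0$ for each $l$, and hence $D\to0$. By \ref{A4}, $d_\mu$ is continuous on $\M$. So we may assume that $d_\mu=d_{\tilde\mu}=d$ is constant.

Let $l$ attain the maximum in the definition of $D$, and put
\[
 n=\max(l-M,0),\qquad \ell=l-n,\qquad \eta=\kappa^nD .
\]
We may assume that $\ell$ is constant, and that either $\ell=M$ or $n=0$ along the whole sequence. In the first case $\eta=\kappa^{-M}\Delta_l$, and in the second $\eta=D\to0$. So we may assume that $\eta\le\kappa^{-M}$ and that $\eta$ converges.

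Define two new systems by
\[
 p_i^*=p_{n+i},\quad \tilde p_i^*=\tilde p_{n+i},\qquad
 \phi_i^*(t)=\phi_{n+i}(\Pi_nt),\quad \tilde\phi_i^*(t)=\tilde\phi_{n+i}(\Pi_nt).
\]
The first has scale $\beta^*=1/m_A$. The discrepancies of the new pair are $\Delta_i^*=\Delta_{n+i}$, so
\begin{equation}\label{star}
 \Delta_i^*\le\kappa^i\eta\quad(i\ge0),\qquad \Delta_\ell^*=\kappa^\ell\eta .
\end{equation}
Cauchy's estimate at $t=0$ and \eqref{def-M} give
\begin{equation}\label{scales}
 |\tilde\beta_i^*/\beta_i^*-1|\le\bar m\,\Delta_i^*\le\frac{a}{2(1+a)},\qquad 0\le i\le N .
\end{equation}

Since $\kappa\ge2$, we have $\sum_{i<n}|p_i-\tilde p_i|\le\sum_{i<n}\kappa^iD\le\eta$. Let $G,\tilde G$ be as in Lemma \ref{lem-G}. That lemma and \eqref{g-D} give
\begin{equation}\label{G-eta}
 \sup_{|s|\le1/2}|G-\tilde G|\le C\eta .
\end{equation}
The choice of $\kappa$ ensures that $\Pi_nQ_n^{-d}\le\kappa^n$. So by \eqref{L-eps}, for each fixed $t\le0$,
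\begin{equation}\label{data}
 \big|G(\phi_0^*(t))-\tilde G(\tilde\phi_0^*(t))\big|
 =Q_n^{-d}\,|L(\Pi_nt)-\tilde L(\Pi_nt)|\le|t|\,\kappa^n\varepsilon=o(\eta).
\end{equation}
By \eqref{scales}, Lemma \ref{lem-mgf}, and Montel's theorem, we may assume that both new systems converge, and that $G$ and $\tilde G$ converge locally uniformly on $|s|<1/2$. We use the same symbols for the limits. They satisfy \eqref{def-r}, and the outer bound in \eqref{scales}.

\emph{Step 4: the case $\lim\eta>0$.} Here $\ell=M$. By \eqref{data}, the limits satisfy $G\circ\phi_0^*=\tilde G\circ\tilde\phi_0^*$ near $-\infty$. So $\tilde\phi_0^*\circ\psi_0^*=\tilde\gamma^{-1}\circ\gamma$ for small $s>0$. By \eqref{def-r}, this function extends regularly to $[-r,\infty)$.

Theorem \ref{thm-germ} gives $\phi_{j+1}^*=\tilde\phi_{k+1}^*$ with $j+1\le N$. In particular, $\beta_{j+1}^*=\tilde\beta_{k+1}^*$. By \eqref{scales}, the ratio $\tilde\beta_{j+1}^*/\tilde\beta_{k+1}^*$ lies strictly between $1/(1+a)$ and $1+a$. Consecutive scales differ by a factor of at least $1+a$, so $k=j$.

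By Lemma \ref{lem-branch}(d), the two limit systems agree from generation $N$ on. Hence $\Delta_M^*\to0$, contrary to \eqref{star}.

\emph{Step 5: the case $\eta\to0$.} By \eqref{star}, \eqref{prop}, and \eqref{G-eta}, we may assume that the following limits exist:
\[
 \dot p_i=\lim\frac{\tilde p_i^*-p_i^*}{\eta},\qquad
 \dot\phi_i=\lim\frac{\tilde\phi_i^*-\phi_i^*}{\eta},\qquad
 \dot G=\lim\frac{\tilde G-G}{\eta}.
\]
The second limit is locally uniform on $\C$, and the third on $|s|<1/2$. From now on we work with the common limit of the two new systems and drop the stars. The quantities $\dot p_i,\dot\phi_i$ satisfy \eqref{lin1} and \eqref{lin2}. By \eqref{star}, equality holds in \eqref{lin2} at $i=\ell$.

Dividing \eqref{data} by $\eta$ gives
\begin{equation}\label{lin-data}
 \dot G(\phi_0(t))+G'(\phi_0(t))\,\dot\phi_0(t)=0\qquad\text{for $t$ near }-\infty .
\end{equation}
So $\dot\phi_0\circ\psi_0=-\dot G/G'$ for small $s>0$. At $0$, the function $\dot G$ vanishes to order at least $d$, and $G'$ vanishes to order exactly $d-1$. By \eqref{def-r}, the quotient is analytic on $[-r,r]$ and vanishes at $0$. Theorem \ref{thm-lin} now gives $\dot p_i=0$ and $\dot\phi_i=0$ for all $i\ge N$. If $\ell=M$, this contradicts the equality at $i=\ell$.

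It remains to treat the case $n=0$. Then $G=g$, and by \eqref{g-D} the function $\dot G$ extends holomorphically to $|s|<\rho$. Suppose that some $\dot p_i$ is nonzero, and let $i<N$ be the largest such index. By \eqref{lin1}, $\dot\phi_{i+1}=0$ and $\dot\phi_i=\dot p_i\,\partial f_i(\phi_{i+1})$. Put
\[
 g_i=g\circ F_{0,i},\qquad
 \dot g_i=\dot G\circ F_{0,i}+(g'\circ F_{0,i})\sum_{k<i}\dot p_k\frac{\partial F_{0,i}}{\partial p_k}.
\]
Both functions are analytic on $[v_i,1]$, by the choice of $\rho$. With $s=\phi_{i+1}(t)$, equation \eqref{lin-data} becomes
\[
 \dot g_i(f_i(s))+\dot p_i\,g_i'(f_i(s))\,\partial f_i(s)=0 .
\]
This holds for small $s>0$, and so by continuation in a neighborhood of $[x_i,0]$.

Thus $\partial f_i=H\circ f_i$ near $x_i$, where $H=-\dot g_i/(\dot p_ig_i')$ is meromorphic at $v_i$. Since $\partial f_i$ is bounded near $x_i$, the function $H$ is holomorphic at $v_i$. It follows that $(\partial f_i)'(x_i)=0$. But $(\partial f_i)'(x_i)$ equals $2x_i-1$ in the Bernoulli model and $v_i$ in the Poisson model, and both are negative.

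Therefore all $\dot p_i$ vanish, and then so do all $\dot\phi_i$, by \eqref{lin1}. This again contradicts the equality at $i=\ell$. Hence $D\le C\varepsilon$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm-est} and Corollary \ref{cor-rel}}

\begin{proof}[Proof of Theorem \ref{thm-est}]
Recall that $\delta=J^{-1/2}+(1+a)^{-n/2}+\omega$. Let $V_j$ be the martingale limit of replicate $j$ divided by $m_A$, and let $Y_j=X_j/(c\,m_A\Pi_n)$. The $V_j$ are i.i.d. with law $P_\theta$, and $\hat P$ is the empirical law of the $Y_j/\bar Y$.

We have $Y_j\le1+2Z_{n,j}/\Pi_n$. By Jensen's inequality, $\E e^{tW_n}\le\E e^{tW}=g(\varphi_{\p}(t))$. So every exponential moment of $V_j$ and of $Y_j$ is bounded uniformly over $\Theta$. By Lemma \ref{lem-mgf} and the sampling scheme,
\begin{equation}\label{L2}
 \|Y_j-V_j\|_2\le C\delta,\qquad \|\bar Y-1\|_2\le C\delta .
\end{equation}
In particular, the event $A=\{\bar Y\ge1/2\}$ has probability at least $1-C\delta$.

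Let $P_J$ be the empirical law of the $V_j$. Then
\[
 \E\,\D_R(P_J,P_\theta)\le J^{-1/2}\int_0^\infty e^{Rx}\sqrt{P_\theta(x,\infty)}\,dx\le CJ^{-1/2}.
\]
The distance between unit masses at $y$ and $v$ is at most $|y-v|e^{R(y+v)}$. So on $A$,
\[
 \D_R(\hat P,P_J)\le\frac1J\sum_{j=1}^J\big(|Y_j-V_j|+2Y_j|\bar Y-1|\big)\,e^{R(2Y_j+V_j)} .
\]
The Cauchy--Schwarz inequality and \eqref{L2} now give $\E[\D_R(\hat P,P_\theta);A]\le C\delta$.

By \eqref{def-est} and the triangle inequality, $\D_R(P_{\hat\theta},P_\theta)\le2\D_R(\hat P,P_\theta)$ on $A$. The loss $\mathcal L$ is bounded on $\Theta\times\Theta$. So Theorem \ref{thm-lip} yields $\E\,\mathcal L(\hat\theta,\theta)\le C\delta$.

Without \ref{A4}, the same estimates show that $\D_R(P_{\hat\theta},P_\theta)\to0$ in probability as $\delta\to0$, uniformly in $\theta$ and $c$. The map $\theta\mapsto P_\theta$ is continuous on the compact set $\Theta$, and it is injective by Theorem \ref{thm-id}(ii). Its inverse is therefore uniformly continuous. Since $\mathcal L$ is bounded and continuous, uniform consistency follows.
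\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rel}]
We have $\bar X/(c\,\Pi_n\hat m_A)=\bar Ym_A/\hat m_A$. All ancestral means and their estimates lie in $[1,\bar m]$. Both bounds therefore follow from Theorem \ref{thm-est} and \eqref{L2}.
\end{proof}

\section{Discussion}
\label{sec-dis}

For the Bernoulli and Poisson models, one late generation of replicates in a shared environment retains a record of both the ancestors and the environment. Under \ref{A2}--\ref{A4}, this record can be read at the rate $J^{-1/2}$, up to the measurement error and a term that decays exponentially in $n$. Neither the scale of the measurements nor the age of the populations has to be known.

The results have several limitations. They concern a common environment, so they do not improve the bounds of \citet{JV25} for independent environments. Differences between wells are covered only when they enter through the ancestor distribution or through the error level $\omega$. The constant in Theorem \ref{thm-lip} comes from compactness and is not explicit. We expect it to be very large when there are many ancestors, so the method is most likely to be useful at low copy numbers. We have not studied how to compute \eqref{def-est} efficiently, and we have not derived its limit distribution.

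Two extensions seem natural. One is to determine which other offspring families satisfy Theorem \ref{thm-id}. The other is to allow an environment with both a shared and a replicate-specific component.

\end{document}
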